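# Incentive-Based Load Curtailment under Grid Limits: The Minimax Cost of Learning without Violations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system operator that buys load reductions through nodal incentives must learn how end-users respond while respecting grid limits that change over time. We determine the cost of this learning, up to logarithmic factors, for the saturating-device model of Jiang, Dörfler and Bolognani. The operator broadcasts once per period, meters the response with noise, and may schedule firm backup at a fixed price. With $N$ nodes, $K$ devices per node, $T$ periods and a penalty $G$ per unit of violation, the minimax regret against the global optimum of each period is

$$
\tilde\Theta\Big(N\min\big\{\sqrt{GKT},\;G^{1/5}T^{3/5},\;K^{2/7}T^{4/7},\;T^{8/13}\big\}\Big).
$$

The last two terms are attained with no violation at all, with high probability. Hard limits therefore raise the regret exponent from $1/2$ to $4/7$ for a few devices, and from $3/5$ to $8/13$ for many. Without backup, the exponent under hard limits is at least $2/3$. The limits may be nonlinear and adversarially chosen, provided that additional curtailment never violates them.

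## I. Introduction

Electrified heating and transport are pushing distribution feeders toward their voltage and thermal limits. Paying end-users to reduce their load is a cheap remedy for a System Operator (SO), but the reduction obtained for a given payment is uncertain. Firm resources, such as batteries, peaking units and direct load control, are predictable but expensive. An SO that has both must decide how far to trust the incentive program while it is still learning about it.

Several approaches learn incentives from feedback. Regret bounds are available for linear response models [2], [3], and feedback schemes with asymptotic guarantees have been developed for voltage control [4]. Jiang, Dörfler and Bolognani [1] derive the response from a bilevel model in which device saturation creates kinks. Their Bi-ZOL algorithm uses three exact response queries per iteration and seeks a stationary point. Its bound contains a noise term that does not vanish. Finite-time stationarity guarantees are given in the follow-up [5], and related partial zeroth-order methods in [6]. The conclusion of [1] asks how voltage limits affect the learning of sensitivities, whether active probing can be reduced, and what happens in a time-varying environment.

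These questions are close to safe bandit learning. Safe pricing has been studied for parametric responses and linear constraints [7], with nonlinear constraints left open. General guarantees for unknown constraints [8], [9] are expressed through the eluder dimension [10]. For saturating devices, this dimension is $\Omega(1/\epsilon)$ at accuracy $\epsilon$ even with one device, because the responses $\lambda$ and $\min\{\lambda,C\}$ agree at all incentives below $C$. A bound of the form $\inf_\epsilon\{\epsilon T+\dim(\epsilon)/\epsilon\}$, as in [9], therefore cannot fall below order $T^{2/3}$.

We show that an SO with backup can do better, and we find the optimal rate from mild violation penalties up to hard limits. Below an explicit threshold on the penalty, it is optimal to add no probing signal and to accept small violations. Above it, it is optimal to probe and to violate nothing. To our knowledge, neither this trade-off nor the exponents $4/7$ and $8/13$ were known for this problem.

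The analysis rests on an asymmetry of concave responses. Their upper confidence bounds tighten quickly along every sequence of incentives, and these suffice to plan a nearly optimal dispatch. Their lower confidence bounds, which are needed to certify the limits, tighten quickly only when there are data on both sides of the incentive. We supply such data by probing at all dyadic distances. We borrow multiscale confidence sets from shape-constrained regression [11], [12], optimism from bandit theory [13], and the pairing of optimistic planning with pessimistic safety from [7]–[9]. One counting step resembles the analysis of greedy online Steiner trees [14].

Section II states the model. Section III gives the algorithm and the matching upper and lower bounds. Section IV interprets the regimes, and Section V lists the limitations. The proofs of the theorems are in the Appendix.

## II. Problem: Load Curtailment under Grid Limits

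We keep the end-user model of [1] and add grid limits, backup and metering noise. There are $N$ nodes and $T\ge2$ periods. Units are chosen so that the incentive cap is $1$, and nodal loads, response slopes and the noise level are at most $1$.

### A. SO's upper-level problem (leader)

In period $t$, the SO chooses incentives $\boldsymbol\lambda\in[0,1]^N$ and backup $\mathbf s\in[0,1]^N$. Backup costs $\kappa\ge1$ per unit and is scheduled before the response $\mathbf R(\boldsymbol\lambda)$ is metered. The grid sees the *relief* $\mathbf R(\boldsymbol\lambda)+\mathbf s$, and the SO pays

$$
\varphi_t(\boldsymbol\lambda,\mathbf s)=\boldsymbol\lambda^\top\mathbf R(\boldsymbol\lambda)+\kappa\mathbf 1^\top\mathbf s+g_t\big(\mathbf R(\boldsymbol\lambda)+\mathbf s\big).
$$

The limits require the relief to lie in a set $\mathcal Q_t\subseteq\mathbb R^N$.

**Assumption 1.** The function $g_t$ is $L_g$-Lipschitz on $[0,2]^N$ in the $\ell_1$ norm. The set $\mathcal Q_t$ is closed and contains $\mathbf 1$. If $\mathbf z\in\mathcal Q_t$ and $\mathbf z'\ge\mathbf z$, then $\mathbf z'\in\mathcal Q_t$.

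No convexity is required. The assumption covers the quadratic mismatch penalty of [1], with changing baselines and targets. It also covers the under-voltage and import limits of a radial feeder in the linearized DistFlow model [15].

We measure a violation by the *shortfall*

$$
v_t(\mathbf z)=\min\{\mathbf 1^\top\mathbf e:\ \mathbf e\ge\mathbf 0,\ \mathbf z+\mathbf e\in\mathcal Q_t\}.
$$

### B. End-users' lower-level problem (followers)

Each node has at most $K$ devices. Device $k$ at node $i$ minimizes $r^2/(2\alpha_{i,k})-\lambda_i r$ over $0\le r\le C_{i,k}$. As in [1, Proposition 1], the nodal response to $\lambda\ge0$ is

$$
R_i(\lambda)=\sum_k\min\{C_{i,k},\alpha_{i,k}\lambda\},\qquad \sum_k\alpha_{i,k}\le1. \tag{1}
$$

Let $\mathcal F$ be the set of concave, nondecreasing, $1$-Lipschitz functions on $[0,1]$ that vanish at $0$.

**Proposition 1.** *Each $R_i$ lies in $\mathcal F$. Its slope-drop measure $\omega_i=-R_i''$ on $(0,1)$ consists of at most $K$ atoms, of total mass at most $1$. Conversely, every function in $\mathcal F$ with at most $K$ affine pieces has the form (1).*

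*Proof.* Device $k$ contributes slope $\alpha_{i,k}$ up to $C_{i,k}/\alpha_{i,k}$ and slope zero afterwards. For the converse, use one device for each slope drop, and one device that saturates at $\lambda=1$ for the last slope. ∎

### C. Online Bilevel Formulation

At the start of period $t$, the SO learns $(g_t,\mathcal Q_t)$, which may depend arbitrarily on the past. It then chooses $(\boldsymbol\lambda_t,\mathbf s_t)$ and observes

$$
y_{t,i}=R_i(\lambda_{t,i})+\xi_{t,i},\qquad i=1,\dots,N.
$$

Every broadcast is acted on and paid for. Costs and limits refer to the true response. The SO knows $K$ and $T$, but none of the device parameters.

**Assumption 2.** Conditionally on everything that precedes the observation $\mathbf y_t$, we have $\mathbb E\,e^{a\xi_{t,i}}\le e^{a^2/2}$ for all $a\in\mathbb R$ and all $i$.

The benchmark is the global optimum of an SO that knows every device:

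$$
\varphi_t^\star=\min\big\{\varphi_t(\boldsymbol\lambda,\mathbf s):\ \mathbf R(\boldsymbol\lambda)+\mathbf s\in\mathcal Q_t\cap[0,1]^N\big\}.
$$

If there are no limits and $\kappa\ge L_g$, backup is never useful. With the mismatch penalty as $g_t$, the benchmark is then the global optimum of the problem in [1] over $[0,1]^N$.

## III. Solution: Optimistic Dispatch with Cautious Backup

### A. Regret and Reliability

**Definition 1.** The *excess cost* and the *total shortfall* of a policy are

$$
X_T=\sum_{t=1}^T\big(\varphi_t(\boldsymbol\lambda_t,\mathbf s_t)-\varphi_t^\star\big),\qquad
V_T=\sum_{t=1}^T v_t\big(\mathbf R(\boldsymbol\lambda_t)+\mathbf s_t\big).
$$

Its *regret* at penalty $G\ge1$ is $X_T+GV_T$. It is *reliable* if $\mathbb P(V_T>0)\le1/T$ on every instance.

The rates that we shall establish are

$$
\Psi_\infty=\min\{K^{2/7}T^{4/7},\,T^{8/13}\},\qquad
\Psi_G=\min\{\sqrt{GKT},\,G^{1/5}T^{3/5},\,\Psi_\infty\}. \tag{2}
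$$

The quantity $K^{2/7}T^{4/7}$ is at least $\sqrt{KT}$ if $K\le T^{1/3}$, and at least $T^{2/3}$ otherwise. Hence

$$
\min\{\sqrt{KT},T^{3/5}\}=\Psi_1\le\Psi_G\le\Psi_\infty\le T^{8/13}. \tag{3}
$$

### B. The Learning Algorithm

Fix a failure probability $\delta\in(0,1)$ and put $\beta=\sqrt{2\ln(8NT^3/\delta)}$. Let $M=2^H$ satisfy $T\le M<2T$. All broadcasts lie in $\Gamma=\{0,1/M,\dots,1\}$. A *cell* of length $h\in\mathcal H=\{1,1/2,\dots,1/M\}$ is an interval $(kh,(k+1)h]\subseteq(0,1]$ with $k$ an integer.

Estimation is done separately at each node, so we drop the node index where possible. Let $n_t(I)$ count the periods $r<t$ with $\lambda_r\in I$. Let $\mathcal F_t$ consist of the $f\in\mathcal F$ such that

$$
\Big|\sum_{r<t:\ \lambda_r\in I}\big(y_r-f(\lambda_r)\big)\Big|\le\beta\sqrt{n_t(I)}\quad\text{for every interval } I. \tag{4}
$$

If no such $f$ exists, set $\mathcal F_t=\mathcal F$. The envelopes

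$$
U_t(\lambda)=\max_{f\in\mathcal F_t}f(\lambda),\qquad L_t(\lambda)=\min_{f\in\mathcal F_t}f(\lambda)
$$

are computed on $\Gamma$ by linear programs with $M+1$ variables and $O(M^2)$ constraints.

The SO plans incentives $\mathbf x$ and relief $\mathbf z$ as if the responses were $U_{t,i}$:

$$
\min_{\mathbf x\in\Gamma^N,\ \mathbf z\in\mathcal Q_t\cap[0,1]^N}\ \sum_{i}\Big[\kappa z_i-(\kappa-x_i)\min\{z_i,U_{t,i}(x_i)\}\Big]+g_t(\mathbf z). \tag{5}
$$

One of three rules then turns the planned incentive $x_t$ into a broadcast $\lambda_t$ and a *credit* $\ell_t\in[0,1]$. The credit is the response on which the SO relies.

**Margin rule.** Let $\mu=\sqrt{GK/T}$. Set $\lambda_t=x_t$ and $\ell_t=(U_t(\lambda_t)-\mu)_+$.

**Secant rule.** Let $w$ be the smallest element of $\mathcal H$ that is at least $(G^2T)^{-1/5}$, and let $n_0=\lceil Tw\rceil$. Set $\lambda_t=x_t$. If $\lambda_t=0$, set $\ell_t=0$. Otherwise:

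1. Let $C$ be the longest cell of length at most $w$ that contains $\lambda_t$ and has $n_t(C)<n_0$. If there is none, take the cell of length $1/M$ containing $\lambda_t$. Write $h$ for its length and $n=n_t(C)$. If $n=0$, set $\ell_t=0$ and stop.
2. Among the other cells of length $h$ that are shifted from $C$ by an even multiple of $h$ and contain at least $n$ past broadcasts, let $C'$ be a nearest one.
3. Let $\hat R_t$ be the value at $\lambda_t$ of the line through the centroids of the past data $(\lambda_r,y_r)$ in $C$ and in $C'$. If $C'$ does not exist, use the mean observation in $C$.
4. Let $\ell_t$ be $\hat R_t-3\beta/\sqrt n$, clipped to $[0,1]$.

**Probing rule.** Let $n_0=\lceil\Psi_\infty\rceil$ and

$$
P_h(x)=\{p\in h\mathbb Z\cap[0,1]:\ |p-x|\le2h\}.
$$

Let $h_t$ be the largest $h\in\mathcal H$ for which some point of $P_h(x_t)$ has been broadcast fewer than $n_0$ times, and let $\lambda_t$ be such a point. If there is no such $h$, set $h_t=0$ and $\lambda_t=x_t$. In both cases, set $\ell_t=L_t(\lambda_t)$.

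> **Algorithm 1: Optimistic Dispatch with Cautious Backup**
>
> **Input:** $K$, $T$, $\kappa$, $\delta$ and $G\in[1,\infty]$.
>
> **Choose the rule:** probing if $\Psi_G=\Psi_\infty$; otherwise margin if $\Psi_G=\sqrt{GKT}$; otherwise secant.
>
> **For** $t=1,\dots,T$:
> 1. **Plan:** take a minimizer $(\mathbf x_t,\mathbf z_t)$ of (5) with the smallest $\mathbf 1^\top\mathbf x_t$.
> 2. **Credit:** apply the rule at each node to obtain $\lambda_{t,i}$ and $\ell_{t,i}$.
> 3. **Schedule backup:** $s_{t,i}=(z_{t,i}-\ell_{t,i})_+$.
> 4. **Broadcast** $\boldsymbol\lambda_t$ and observe $\mathbf y_t$.

**Remark 1.** Every step except (5) takes polynomial time. Problem (5) is nonconvex, but an additive error $O((\kappa+L_g)N/T)$ does not affect our bounds. This accuracy is attainable in time polynomial in $N$, $T$ and $\kappa$ for a linearized radial feeder with the mismatch penalty of [1]. Round $\mathbf z$ up to $\Gamma^N$, which preserves feasibility, and round the nodal costs to multiples of $1/M$. For each subtree, total relief and total cost, store the least root voltage that keeps the subtree within its limits. These tables merge from the leaves upward, and the mismatch penalty is added at the substation. We claim no running-time bound for general $(g_t,\mathcal Q_t)$.

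### C. Algorithm Guarantees

The notation $\tilde O$ hides absolute constants and powers of $\log(NT/\delta)$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies the following with probability at least $1-\delta$.*

1. *For finite $G\ge1$,*
$$X_T+GV_T\le\tilde O\big((\kappa+L_g)N\Psi_G\big).$$
2. *Under the probing rule, and in particular for $G=\infty$,*
$$V_T=0\quad\text{and}\quad X_T\le\tilde O\big((\kappa+L_g)N\Psi_\infty\big).$$

The regret per node and period is $O(G+\kappa+L_g)$. Thus $\delta=1/(GT)$ gives the first bound in expectation. Likewise, $\delta=1/T$ gives a reliable policy that satisfies the second cost bound in expectation.

**Theorem 2.** *Let $\kappa\ge5$, $K\ge3$ and $N\ge1$, and let the noises be independent standard Gaussians. There are an absolute constant $c>0$ and a threshold $T_0(\kappa)$ such that the following hold for $T\ge T_0(\kappa)$ and every policy, randomized or not.*

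1. *For every finite $G\ge2\kappa$, some instance has $\mathbb E[X_T+GV_T]\ge cN\Psi_G$.*
2. *If the policy is reliable, some instance has $\mathbb E X_T\ge cN\Psi_\infty$.*
3. *Suppose the policy never schedules backup and is reliable on the instances whose limits can be met without backup. Then one of those instances has $\mathbb E X_T\ge cNT^{2/3}$.*

**Remark 2.** The instances in Theorem 2 have $g_t=0$ and one limit per node, as on a star feeder. The required relief decreases slowly, on a schedule that the policy may know in advance.

## IV. Illustration of the Regimes

The table lists the cost of learning per node given by the theorems, up to logarithmic factors.

| Treatment of limits | Fixed $K\ge3$ | $K\ge T^{1/5}$ |
|---|---|---|
| Fixed penalty $G$ | $T^{1/2}$ | $T^{3/5}$ |
| Hard limits, with backup | $T^{4/7}$ | $T^{8/13}$ |
| Hard limits, without backup | at least $T^{2/3}$ | at least $T^{2/3}$ |

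By (2), the rate stops growing with the penalty at

$$
G^\star=\big(T/\bar K^{3}\big)^{1/7},\qquad \bar K=\min\{K,T^{2/13}\}.
$$

For a large population, $G^\star=T^{1/13}$. Beyond this value, tolerating violations does not improve the order of the regret.

The exponent $8/13$ has the following informal explanation. Suppose the planned incentive sweeps slowly across its range.

- A probe at distance $h$ costs about $h$. Spending $n$ probes on each multiple of $h$ therefore costs about $n$ in total, whatever $h$ is.
- These probes give the slope to accuracy $h+1/(h\sqrt n)$, which is $n^{-1/4}$ at the best $h$.
- Averaging the data in a window of width $w$ and correcting with this slope certifies the response to accuracy $(Tw)^{-1/2}+wn^{-1/4}$.

At the best $w$, the total cost is $n+T^{2/3}n^{-1/12}$. This is smallest for $n$ of order $T^{8/13}$.

## V. Conclusion

We have determined, up to logarithmic factors, how time-varying grid limits change the cost of learning curtailment incentives when backup is available. One noisy broadcast per period suffices to approach the global optimum on average. Hard limits raise the regret exponent even with three devices per node, and probing at all dyadic distances attains the resulting rate.

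The results assume that the devices stay fixed while the grid conditions change, and that backup is available at every node. They do not cover activation thresholds, which destroy concavity, or hard over-voltage limits, which additional curtailment can violate. Efficient planning on meshed networks remains open.

## Appendix

In Parts A–C, we fix a node and omit its index.

### A. Properties of the Confidence Sets

Let $\mathcal E$ be the event that the true response satisfies (4) at every node and in every period.

**Lemma 1.** *We have $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$, we have $L_t\le R\le U_t$. Moreover, if $f\in\mathcal F_t$ and an interval $I$ has $n_t(I)\ge n\ge1$, then some $a\in I$ satisfies $|f(a)-R(a)|\le2\beta/\sqrt n$.*

*Proof.* Intervals cut out at most $(M+1)^2\le4T^2$ nonempty subsets of $\Gamma$. Fix one of them and fix $n\le T$. In the sum $\sum_r\xi_r\mathbb 1\{\lambda_r\in I,\ n_r(I)<n\}$, the indicators are predictable and add up to at most $n$. By Assumption 2 and the Chernoff bound, the sum exceeds $\beta\sqrt n$ in absolute value with probability at most $2e^{-\beta^2/2}$. A union bound gives $\mathbb P(\mathcal E)\ge1-\delta$.

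On $\mathcal E$, we have $R\in\mathcal F_t$. Subtracting the inequalities (4) for $f$ and $R$ shows that the mean of $f-R$ over the past broadcasts in $I$ is at most $2\beta/\sqrt n$ in absolute value. By continuity, $f-R$ takes this mean value somewhere in $I$. ∎

Until the end of Part D, we work on $\mathcal E$, and all arguments are deterministic. Put $n_\epsilon=\lceil4\beta^2/\epsilon^2\rceil$. For each $f\in\mathcal F_t$, an interval with $n_\epsilon$ past broadcasts then contains a point where $|f-R|\le\epsilon$.

**Lemma 2.** *For every sequence of broadcasts in $\Gamma$ and every $\mu\in(0,1]$,*

$$
\sum_t\big(U_t(\lambda_t)-R(\lambda_t)-\mu\big)_+=\tilde O\big(\min\{K/\mu,\ \mu^{-3/2}\}\big). \tag{6}
$$

*Consequently, $\sum_t(U_t-R)(\lambda_t)=\tilde O(\Psi_1)$.*

*Proof.* Fix $\epsilon\in(0,1]$ and write $n=n_\epsilon$. We can split $[0,1]$ into $O(\min\{K,\epsilon^{-1/2}\})$ intervals on each of which $R$ is within $\epsilon$ of an affine function. One way is to cut at the kinks. The other is to cut at the multiples of $\sqrt\epsilon$ and wherever the slope crosses a multiple of $\sqrt\epsilon$. Fix one such interval $I$, with affine approximation $\phi$.

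**Extrapolation.** Call $x\in I$ *covered* at time $t$ if either of the following holds:

- it has been broadcast $n$ times;
- for some $b\in I\setminus\{x\}$, there are $n$ past broadcasts between $(b+x)/2$ and $x$ inclusive, and $n$ past broadcasts in $I$ at $b$ or beyond $b$ as seen from $x$.

We claim that a covered point has $U_t(x)-R(x)\le7\epsilon$. The first case follows from Lemma 1. In the second case, take $f\in\mathcal F_t$. Lemma 1 gives points $a_1,a_2\in I$ with $|(f-\phi)(a_j)|\le2\epsilon$, such that $a_2$ lies between $a_1$ and $x$ and $|x-a_2|\le|a_2-a_1|$. Concavity gives $(f-\phi)(x)\le2\epsilon+4\epsilon$, which proves the claim.

**Counting.** List in time order the broadcasts in $I$ that are uncovered when made. Let $b$ be the $n$-th smallest of the first $2n$ terms. (Here and below, a list with fewer than $2n$ terms needs no further bound.) At most $n$ later terms equal $b$. The other later terms lie in the $2(H+1)$ shells

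$$
\{x:\ \pm(x-b)\in(h/2,h]\},\qquad h\in\mathcal H.
$$

By symmetry, consider a shell to the right of $b$. A term $x$ in it has fewer than $n$ predecessors in the shell that are at most $x$. Otherwise $x$ would be covered using $b$.

Let $b'$ be the $n$-th smallest of the first $2n$ terms in this shell. All subsequent terms in the shell are then smaller than $b'$. Divide them into $H+1$ subshells according to $b'-x\in(h'/2,h']$. A term $x$ has fewer than $n$ predecessors in its subshell that are at least $x$, since otherwise it would be covered using $b'$. It also has fewer than $n$ that are at most $x$. Each subshell therefore has at most $2n$ terms, and the whole list has $O(nH^2)$ terms.

Summing over the intervals gives

$$
\#\{t:\ (U_t-R)(\lambda_t)>7\epsilon\}=\tilde O\big(\epsilon^{-2}\min\{K,\epsilon^{-1/2}\}\big).
$$

Integrating over $\epsilon\ge\mu/7$ proves (6). For the last claim, add $T\mu$ and take $\mu=\Psi_1/T$. ∎

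### B. Properties of the Probing Rule

**Lemma 3.** *For every sequence of planned incentives, the probing rule has $\ell_t\le R(\lambda_t)$ for all $t$, and*

$$
\sum_t\big(|\lambda_t-x_t|+R(\lambda_t)-\ell_t\big)=\tilde O(\Psi_\infty).
$$

*Proof.* The first claim is in Lemma 1. Write $\Psi=\Psi_\infty$.

**Cost of the probes.** At most $n_0(1/h+1)$ periods have $h_t=h$. Hence

$$
\sum_t|\lambda_t-x_t|\le2\sum_th_t\le4n_0(H+1)=\tilde O(\Psi). \tag{7}
$$

**A partition adapted to $R$.** Put $\epsilon_0=\Psi/T\ge1/M$. Let $A$ be the least power of two with $A\ge2\beta T\Psi^{-3/2}$. By (3), $A\ge1$. Also $2\beta/\sqrt{n_0}\le A\epsilon_0$.

Fix $\epsilon\in[\epsilon_0,1]$. For a cell $C$ of length $u$, let $C^+$ be its closed $3Au$-neighborhood in $\mathbb R$. Call $C$ *good* if $u\le\epsilon$, or if

$$
C^+\subseteq[0,1]\quad\text{and}\quad u\,\omega(C^+)\le\epsilon. \tag{8}
$$

The maximal good cells partition $(0,1]$.

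Consider the cells of a given length $u>\epsilon$. At most $6A$ of them fail the first condition in (8). Each point lies in at most $8A$ of their neighborhoods, so at most $8A\min\{K,u/\epsilon\}$ fail the second. The number that are not good is thus at most

$$
\min\{1/u,\ 14AK,\ 14Au/\epsilon\}=O\big(\min\{AK,\sqrt{A/\epsilon}\}\big).
$$

A maximal good cell is either $(0,1]$ or one half of a cell that is not good. There are therefore $O(H\min\{AK,\sqrt{A/\epsilon}\})$ maximal good cells.

**Accuracy in a sampled cell.** Suppose $\lambda_t$ lies in a maximal good cell $C$ of length $u$ with $n_t(C)\ge2n_\epsilon$. We claim that

$$
R(\lambda_t)-L_t(\lambda_t)\le4\epsilon+4h_t. \tag{9}
$$

Take $f\in\mathcal F_t$. At least $n_\epsilon$ past broadcasts in $C$ lie weakly on one side of $\lambda_t$. Assume it is the left side, the other case being symmetric. Lemma 1 gives $a\in C$ with $a\le\lambda_t$ and $|f(a)-R(a)|\le\epsilon$. Both functions have slopes in $[0,1]$, so $(R-f)(\lambda_t)\le\epsilon+u$. This suffices if $u\le\epsilon$ or $u<4h_t$.

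Otherwise (8) holds, and $h=Au$ belongs to $\mathcal H$ and satisfies $h\ge4h_t$. Choose $p\in h\mathbb Z$ with $h\le p-x_t\le2h$. Since $|\lambda_t-x_t|\le h/2$, we have

$$
h/2\le p-\lambda_t\le5h/2.
$$

Thus $p\in C^+\subseteq[0,1]$, and so $p\in P_h(x_t)$. As $h>h_t$, this point has been broadcast at least $n_0$ times. Lemma 1 gives $|f(p)-R(p)|\le A\epsilon$.

Write $\lambda_t=(1-\theta)a+\theta p$, where $0\le\theta\le\min\{1,2/A\}$. By concavity of $f$,

$$
f(\lambda_t)\ge(1-\theta)R(a)+\theta R(p)-3\epsilon.
$$

The slopes of $R$ on $[a,p]$ differ by at most $\omega(C^+)$. Its chord over $[a,p]$ therefore lies at most $(\lambda_t-a)\,\omega(C^+)\le\epsilon$ below $R(\lambda_t)$. This proves (9).

**Summation.** Inequality (9) is trivial if $\lambda_t=0$, and it fails at most $2n_\epsilon$ times per maximal good cell. It thus fails in $\tilde O(\epsilon^{-2}\min\{AK,\sqrt{A/\epsilon}\})$ periods. Integrating over $\epsilon\in[\epsilon_0,1]$ and using (7),

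$$
\begin{aligned}
\sum_t(R-L_t)(\lambda_t)
&=\tilde O\big(\Psi+T\epsilon_0+\min\{AK\epsilon_0^{-1},\ \sqrt A\,\epsilon_0^{-3/2}\}\big)\\
&=\tilde O\big(\Psi+\min\{KT^2\Psi^{-5/2},\ T^2\Psi^{-9/4}\}\big).
\end{aligned}
$$

The first entry of the minimum equals $\Psi$ when $\Psi=K^{2/7}T^{4/7}$. The second equals $\Psi$ when $\Psi=T^{8/13}$. ∎

### C. Bias Bound for the Secant Rule

**Lemma 4.** *For every sequence of planned incentives, the secant rule satisfies*

$$
\sum_t\big(\ell_t-R(\lambda_t)\big)_+=\tilde O(Tw^2),\qquad
\sum_t|\ell_t-R(\lambda_t)|=\tilde O\big(\sqrt{T/w}+Tw^2\big).
$$

*Proof.* Periods with $\lambda_t=0$ contribute nothing. Periods with $n=0$ contribute nothing to the first sum and at most $1$ each to the second.

In the other periods, $\hat R_t$ combines two cell means with weights $1-\theta$ and $\theta$, where $\theta=0$ if $C'$ does not exist. The cells are at least $h$ apart, so $|\theta|\le1$. On $\mathcal E$, noise therefore changes $\hat R_t$ by at most $3\beta/\sqrt n$. Let $B_t$ be the absolute error that $\hat R_t$ would have with each $y_r$ replaced by $R(\lambda_r)$. Then

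$$
-B_t-6\beta/\sqrt n\le\ell_t-R(\lambda_t)\le B_t. \tag{10}
$$

**Bounding the noise terms.** A cell used by the rule either has length $w$ or is one half of a cell with at least $n_0$ broadcasts. At most $1/w+2HT/n_0=O(H/w)$ cells are therefore used. Each is used at most once with a given count $n$. The periods with $n\ge n_0$ number at most $T$. Since $Tw\ge1/2$,

$$
\sum_t\frac1{\sqrt{\max\{n,1\}}}=O\Big(\frac{H\sqrt{n_0}}{w}+\frac T{\sqrt{n_0}}\Big)=O\big(H\sqrt{T/w}\big).
$$

**Bounding one bias term.** If $h=1/M$, then $C$ contains one point of $\Gamma$ and $B_t=0$. If $C'$ does not exist, then $B_t\le h$.

Otherwise, let $D$ be the closed convex hull of $C\cup C'$. The predictor is exact for affine functions. After subtracting one, we may assume that $R(\lambda_t)=0$ and that $R$ is $\omega(D)$-Lipschitz on $D$. The mean of $R$ over the data in $C$ is then at most $h\,\omega(D)$ in absolute value. All of $C'$ lies on one side of $C$, so averaging over pairs of data points bounds the absolute slope between the centroids by $\omega(D)$. Hence $B_t\le2h\,\omega(D)$.

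**Summing the bias terms.** Fix a length $h>1/M$, a count $1\le n<n_0$, and the parity of the cell's position. The periods of this class use distinct cells $C_1,C_2,\dots$, listed in time order. Only the first can lack a partner $C_k'$. We show that each point $p$ lies in at most $2H+1$ of the hulls $D_k$.

At most one $C_k$ has $p$ in its closure. Now take $j<k$ such that $p\in D_j\cap D_k$ and the right endpoints of $C_j$ and $C_k$ are smaller than $p$. The right endpoints of $C_j'$ and $C_k'$ are then at least $p$. The cell $C_k$ lies to the right of $C_j$, since otherwise $C_j$ would be a nearer partner for it than $C_k'$. So $C_k$ lies strictly between $C_j$ and $C_j'$, both of which are eligible partners for it.

It follows that the distance between the centers of $C_k$ and $C_k'$ is at most half of that between the centers of $C_j$ and $C_j'$. These distances lie in $[2/M,1]$, so there are at most $H$ such indices. The same bound holds for cells to the right of $p$.

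Consequently $\sum_k\omega(D_k)\le2H+1$, and the class contributes $O(Hh)$ to $\sum_tB_t$. There are two parities and at most $Tw$ counts, and the lengths add up to at most $2w$. Thus $\sum_tB_t=O(HTw^2)$, and (10) completes the proof. ∎

### D. Proof of Theorem 1

Fix a period and omit its index.

**The plan is optimistic.** Let $(\boldsymbol\lambda^\star,\mathbf s^\star)$ attain $\varphi^\star$. In (5), try $\mathbf z=\mathbf R(\boldsymbol\lambda^\star)+\mathbf s^\star$, and let $\mathbf x$ be $\boldsymbol\lambda^\star$ rounded up to $\Gamma^N$. Then $\min\{z_i,U_i(x_i)\}\ge R_i(\lambda_i^\star)$. Since $\kappa\ge x_i$, the $i$-th summand is at most $\kappa s_i^\star+x_iR_i(\lambda_i^\star)$. The value of (5) is therefore at most $\varphi^\star+N/M$.

**The outcome is close to the plan.** Now let $(\mathbf x,\mathbf z)$ be the chosen plan, and put $u_i=\min\{z_i,U_i(x_i)\}$. Its value is

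$$
\mathbf x^\top\mathbf u+\kappa\mathbf 1^\top(\mathbf z-\mathbf u)+g(\mathbf z).
$$

If $x_i>0$ and $U_i(x_i-1/M)\ge z_i$, then lowering $x_i$ would not increase this value. The tie-breaking rule excludes that case. As $U_i$ is $1$-Lipschitz and $U_i(0)=0$, we obtain $0\le U_i(x_i)-u_i\le1/M$.

Put $q_i=R_i(\lambda_i)$ and $e_i=(U_i-R_i)(\lambda_i)+|\lambda_i-x_i|+1/M$. Then

$$
|q_i-u_i|\le e_i,\qquad |s_i-(z_i-u_i)|\le|\ell_i-u_i|\le e_i+|\ell_i-q_i|.
$$

Comparing the payment, the backup cost and $g$ with their planned values gives

$$
\varphi(\boldsymbol\lambda,\mathbf s)-\varphi^\star\le(3+\kappa+2L_g)\sum_i\big(e_i+|\ell_i-q_i|\big). \tag{11}
$$

Moreover, $q_i+s_i+(\ell_i-q_i)_+\ge z_i$ and $\mathbf z\in\mathcal Q$. By Assumption 1,

$$
v(\mathbf q+\mathbf s)\le\sum_i(\ell_i-q_i)_+. \tag{12}
$$

**Summation.** By Lemma 2 and (3), the terms $(U_i-R_i)(\lambda_i)+1/M$ sum over time to $\tilde O(\Psi_G)$ at each node. The remaining terms in (11) and (12) have the following totals at each node.

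| Rule | $\sum_t(\lvert\lambda_t-x_t\rvert+\lvert\ell_t-q_t\rvert)$ | $\sum_t(\ell_t-q_t)_+$ | Source |
|---|---|---|---|
| Margin | $\tilde O(T\mu+K/\mu)$ | $\tilde O(K/\mu)$ | Lemma 2 |
| Secant | $\tilde O(\sqrt{T/w}+Tw^2)$ | $\tilde O(Tw^2)$ | Lemma 4 |
| Probing | $\tilde O(\Psi_\infty)$ | $0$ | Lemma 3 |

If the margin rule is selected, then $\mu\le1$ and $T\mu+GK/\mu=2\sqrt{GKT}$. If the secant rule is selected, then $G\le T^{1/13}$. In that case, $w$ is within a factor of two of $(G^2T)^{-1/5}$, and $\sqrt{T/w}+GTw^2=O(G^{1/5}T^{3/5})$. The probing row gives $V_T=0$ and the remaining claims. ∎

### E. A Family of Hard Instances

Choose integers $m,J\ge1$ with $3m\le K$, and put

$$
d=\frac1{4m},\qquad w=\frac d{J+1}.
$$

Assume $w\ge1/T$, and fix $0<\eta\le d/2$.

**Base response and limits.** Let $R^0(\lambda)=\lambda$ on $[0,1/2]$. On the $k$-th subsequent interval of length $d$, for $k=1,\dots,2m$, give $R^0$ the slope $1-(k-1)d$. It has $2m$ affine pieces. Set

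$$
g_t=0,\qquad p_t=1-\frac t{2T},\qquad \mathcal Q_t=\{\mathbf z:\ z_i\ge R^0(p_t)\ \text{for all } i\}.
$$

**Hidden kinks.** For $j=1,\dots,m$, *block $j$* is $[u_j-d,u_j+d]$, where $u_j=1/2+(2j-1)d$. Its *sites* are the $J$ points $u_j+2w,\dots,u_j+(J+1)w$.

For a site $a$ of block $j$, let $\phi_a$ be the line through $(a,R^0(a))$ whose slope exceeds that of $R^0$ on $[u_j,u_j+d]$ by $\eta$. Put $\Delta_a=(R^0-\phi_a)_+$. The function $R^0-\phi_a$ is concave. It equals $\eta(a-\lambda)$ on $[u_j,a]$ and has slope $d-\eta\ge\eta$ on $[u_j-d,u_j]$. Hence $\Delta_a$ vanishes outside $(u_j-d,a)$, and

$$
\Delta_a(\lambda)\le\eta(a-\lambda)\,\mathbb 1\{0<a-\lambda\le2d\}. \tag{13}
$$

**The prior.** Treat all nodes and blocks independently. With probability $1/2$, leave the block unchanged. Otherwise, subtract $\Delta_a$ for a uniformly random site $a$ of the block.

Each resulting response is the minimum of $R^0$ and at most $m$ lines. It is concave, has at most $3m$ pieces, has slopes in $[1/2,1]$, and agrees with $R^0$ at $0$ and $1$. By Proposition 1, it has the form (1). The limits can be met without backup by broadcasting $\mathbf 1$.

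**Regret at one node.** The problem separates over the nodes. Fix one, with response $R$, and let $p_t^\star\in[p_t,1]$ solve $R(p_t^\star)=R^0(p_t)$. Write $e_t=(R^0(p_t)-R(\lambda_t)-s_t)_+$ for its shortfall. We claim that

$$
r_t:=\lambda_tR(\lambda_t)+\kappa s_t+Ge_t-p_t^\star R(p_t^\star)\ \ge\ \tfrac13\big(|\lambda_t-p_t^\star|+s_t\big)+(G-\kappa)e_t. \tag{14}
$$

If $\lambda_t\ge p_t^\star$, this follows from $R(p_t^\star)\ge1/2$. Otherwise, $\sigma=s_t+e_t$ is at least $(p_t^\star-\lambda_t)/2$. The payment $\lambda R(\lambda)$ is $2$-Lipschitz, so the saving in payment is at most $4\sigma$. Hence $r_t\ge(\kappa-4)\sigma+(G-\kappa)e_t$, and $\kappa\ge5$ gives (14).

In particular, $(p_t^\star,0)$ is optimal, and the regret is the sum of the $r_t$ over nodes and periods. For the rest of the proof, expectations include the prior.

**Lemma 5.** *Let $G\ge2\kappa$. Fix a policy and a node, and put $S=\mathbb E\sum_t(p_t-\lambda_t)_+$. If $\eta^2(Tw^3+d^2S)\le2^{-11}$, then*

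$$
\mathbb E\sum_tr_t\ge2^{-8}\,T\eta w\,\min\{1,G/J\}.
$$

*Proof.* For a site $a$, let $I_a=\{t:\ a-2w<p_t\le a-w\}$. These sets are disjoint, and each has at least $\lfloor2Tw\rfloor\ge Tw$ elements. The number of sites is $mJ\ge1/(8w)$.

Consider the history of all nodes through the last period of $I_a$. Let $\mathbb P_a^0$ be its law given that the block of $a$ is unchanged at our node. Let $\mathbb P_a^1$ be its law given that $a$ is selected there.

**Bounding the information.** First condition on all other random choices in the prior. The chain rule for relative entropy shows that period $t$ contributes the expectation of $\Delta_a(\lambda_t)^2/2$ under the unchanged block. Now average over the other choices, using joint convexity of relative entropy. The block is unchanged with probability $1/2$, so

$$
\mathrm{KL}(\mathbb P_a^0\,\|\,\mathbb P_a^1)\le\sum_{t:\ p_t>a-2w}\mathbb E\,\Delta_a(\lambda_t)^2.
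$$

Put $b_t=(p_t-\lambda_t)_+$ and $D_t=\min\{b_t+2w,2d\}$, so that $D_t\ge2w$. By (13), period $t$ contributes only to sites with $0<a-\lambda_t\le D_t$. There are at most $2D_t/w$ of these, and each receives at most $\eta^2D_t^2$.

Distinguishing $b_t\le2w$ from $b_t>2w$ gives $D_t^3\le64w^3+8d^2b_t$. The relative entropy, averaged over the sites, is therefore at most

$$
16\eta^2\big(64Tw^3+8d^2S\big)\le\tfrac12.
$$

By Pinsker's inequality and Jensen's inequality, the total variation distances $\tau_a$ between $\mathbb P_a^0$ and $\mathbb P_a^1$ average to at most $1/2$.

**Bounding the regret.** For $t\in I_a$, let $F_t$ be the event $|\lambda_t-p_t|+s_t\le\eta w/2$.

- If the block is unchanged, then $p_t^\star=p_t$. Outside $F_t$, (14) gives $r_t\ge\eta w/6$.
- If $a$ is selected, then $R(p_t)\le R^0(p_t)-\eta w$. On $F_t$, the shortfall is at least $\eta w/2$, so (14) gives $r_t\ge G\eta w/4$.

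These two cases have prior probabilities $1/2$ and $1/(2J)$, and $r_t\ge0$ always. Thus

$$
\mathbb E r_t\ge\frac{\eta w}{16}\min\{1,G/J\}\big(\mathbb P_a^0(F_t^c)+\mathbb P_a^1(F_t)\big)\ge\frac{\eta w}{16}\min\{1,G/J\}(1-\tau_a).
$$

Summing over $t\in I_a$ and over the sites proves the lemma. ∎

### F. Proof of Theorem 2

**Part 1.** Write $\Psi=\Psi_G$ and put

$$
w_0=T/\Psi^2,\qquad \eta_0=\Psi^3/T^2\le1,\qquad m_0=\min\{K,1/\eta_0\}.
$$

Then $T\eta_0w_0=\Psi$ and $T\eta_0^2w_0^3=1$. The four terms in (2) give

$$
\Psi^2\le GKT,\qquad \Psi^5\le GT^3,\qquad \Psi^7\le K^2T^4,\qquad \Psi^{13}\le T^8.
$$

The first two inequalities imply $Gm_0w_0\ge1$. The last two imply $\eta_0^2\Psi\le m_0^2$. Finally, $\Psi\ge\Psi_1$ implies $m_0w_0\le1$.

Choose

$$
m=\max\{1,\lfloor m_0/3\rfloor\},\qquad J=\lceil1/(mw_0)\rceil,\qquad \eta=2^{-7}\eta_0.
$$

Then $3m\le K$ and $m_0/6\le m\le m_0$. It follows that

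$$
\eta\le d/2,\qquad w_0/12\le w\le w_0/4,\qquad G/J\ge1/12.
$$

Since $w_0\ge T^{-3/13}$, we also have $w\ge1/T$ for $T\ge26$.

Fix a node. Either its expected regret exceeds $\Psi$, or (14) and $p_t^\star\ge p_t$ give $S\le3\Psi$. In the latter case, $d\le3/(2m_0)$ yields

$$
\eta^2(Tw^3+d^2S)\le2^{-14}\Big(\frac1{64}+\frac{27}4\Big)\le2^{-11}.
$$

Lemma 5 then bounds the expected regret of the node below by $c_1\Psi$, where $c_1=2^{-15}/144$. Summing over the nodes, the regret averaged over the prior is at least $c_1N\Psi$. Some instance attains at least this average.

**Part 2.** Take $G=\max\{2\kappa,T^{1/7}\}$, for which $\Psi_G=\Psi_\infty$. Since $V_T\le NT$, a reliable policy has $\mathbb EV_T\le N$. By Part 1, some instance has

$$
\mathbb EX_T\ge N(c_1\Psi_\infty-G).
$$

As $\Psi_\infty\ge T^{4/7}$, this is at least $c_1N\Psi_\infty/2$ for large $T$.

**Part 3.** Take $m=1$, $J=\lceil T^{1/3}\rceil$, $\eta=2^{-7}$ and $G=\max\{2\kappa,J\}$. Without backup, any broadcast $\lambda_t<p_t$ violates a limit. Reliability therefore gives $S\le1$ at each node. Also $Tw^3\le1/64$ and $w\ge T^{-1/3}/12$, so Lemma 5 applies for large $T$. It bounds the regret averaged over the prior below by $2^{-15}NT^{2/3}/12$. Subtracting $G\,\mathbb EV_T\le GN$ proves the claim for large $T$. ∎
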